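\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{asmp}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vm}{\boldsymbol{m}}
\newcommand{\vy}{\boldsymbol{y}}

\title{FedBAT Revisited: A Short Convergence Proof\\ via a Random Query Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Binarization-Aware Training (FedBAT) lets clients learn one-bit model updates during local training. Its main guarantee is an $\mathcal{O}(1/T)$ bound for smooth, strongly convex losses on heterogeneous data. The existing proof follows the average of the local models. No gradient is evaluated at that average, and most of the proof is spent on the resulting mismatch. We follow instead the point at which a freshly drawn random client evaluates its gradient. The conditional mean of the next such point is exactly an average of gradient steps, so it contracts towards the optimum by Jensen's inequality. When there are at least two local steps, one line bounds its variance. The remaining case is the usual variance computation for mini-batch SGD. This proves the theorem for full and partial participation, with the original learning rates and constants. A short appendix also covers the non-convex guarantee.
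\end{abstract}

\section{Introduction}

In federated learning (FL), clients train on their own data and a server periodically combines their updates \citep{fedavg}. FedBAT \citep{fedbat} reduces each upload to about one bit per parameter. It binarizes the accumulated update in every local forward pass, and again for the upload. Its authors prove an explicit $\mathcal{O}(1/T)$ bound for strongly convex losses, first with full participation (their Theorem~1) and then with partial participation (their Theorem~2). This bound is our subject.

Their proof adapts the analysis of FedAvg by \citet{li2020} and has six lemmas. The hard one is the one-step estimate for the averaged model. It expands a squared distance, applies Young's inequality twice, and compares each local loss at four points: the client's binarized model, the averaged model, the global minimizer and the client's own minimizer. Other analyses of local methods organize the work differently, but those we know must also control a bias, either in the search direction or in the fixed point of a round (Section~\ref{sec:related}).

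We show that this step can be removed by changing the quantity that is tracked. Our contributions are the following.
\begin{itemize}
\item We track the query point of a random client. Local steps and communication steps then obey a single formula, Eq.~\eqref{eq:key}.
\item We prove the strongly convex bound from this formula and the bias--variance identity. Client drift, both binarizations and client sampling all enter through one variance. There is no bias term, and the one-step estimate involves no optimality gaps and no measure of heterogeneity.
\item With at least two local steps, the proof uses only one of the four terms in the original constant. It needs no variance bound for the gradients and no formula for the sampling variance.
\end{itemize}
All lemmas are proved here, including the classical fact that a gradient step is a contraction.

\section{Preliminaries}

There are $N$ clients with losses $F_k:\mathbb{R}^d\to\mathbb{R}$ and weights $p_k\ge0$ that sum to one. The objective is $F=\sum_kp_kF_k$.

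We use the recursion analyzed by \citet[Appendices C.1 and D.1]{fedbat}, written in terms of updates. Steps are numbered from $1$, except in Theorem~\ref{thm:nonconvex}, where they start at $0$. They are grouped in advance into rounds of at most $\tau$ steps. Before step $t$, let $\vu_t$ be the model last broadcast by the server, and let $\vm_t^k$ be the update that client $k$ has accumulated since then, initially zero. With $\cS$ the random binarization operator, the client computes
\begin{equation}\label{eq:local}
\vx_t^k=\vu_t+\cS(\vm_t^k),\qquad
\vg_t^k=\nabla F_k(\vx_t^k,\xi_t^k),\qquad
\vy_t^k=\vm_t^k-\eta_t\vg_t^k .
\end{equation}
We call $\vx_t^k$ its \emph{query point}. Every data sample $\xi_t^k$ and every call to $\cS$ uses fresh independent randomness. The next state is
\begin{equation}\label{eq:state}
(\vu_{t+1},\vm_{t+1}^k)=
\begin{cases}
(\vu_t,\ \vy_t^k)&\text{if the round continues},\\[2pt]
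\big(\vu_t+\sum_ja_j\cS(\vy_t^j),\ \mathbf{0}\big)&\text{if the round ends}.
\end{cases}
\end{equation}

Under \emph{full participation}, $a_k=p_k$. Under \emph{partial participation}, $N\ge2$, $p_k=1/N$, and a uniformly random set of $K$ clients is drawn independently for each round. Then $a_k=1/K$ on this set and $a_k=0$ elsewhere. As usual, we let every client run Eq.~\eqref{eq:local} and draw the set at the end of the round, which leaves the law of the server's models unchanged. In both regimes, $a$ is a probability vector with mean $p$.

The guarantees concern
\[
\vw_t=\vu_t+\sum_kp_k\vm_t^k .
\]
This is the server's model between rounds and the average of the local models within a round.

\section{Methodology}

\subsection{Motivations and Objectives}

Let $\vw^*$ minimize $F$, and write $\cT_k(\vx)=\vx-\eta_t\nabla F_k(\vx)$ for the gradient step of client $k$ at time $t$. For smooth, strongly convex losses and small $\eta_t$, each $\cT_k$ is a contraction. The individual maps need not fix $\vw^*$, but their average does, because $\nabla F(\vw^*)=\mathbf{0}$:
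\begin{equation}\label{eq:fixed}
\vw^*=\sum_kp_k\cT_k(\vw^*).
\end{equation}
Hence $\sum_kp_k\cT_k(\vx_t^k)$ is closer to $\vw^*$ than the query points are in mean square, however much those points disagree. We therefore look for a recursion in the mean squared error of the query points themselves.

\subsection{The Random Query Point}

Draw indices $J_t$ with law $p$, independently of one another and of the algorithm, and set
\[
\vX_t=\vx_t^{J_t}.
\]
These indices exist only in the analysis. At every step,
\begin{equation}\label{eq:key}
\vX_{t+1}=\vu_t+\sum_kb_k\,\cS(\vy_t^k),
\end{equation}
where $b$ is a probability vector with mean $p$, independent of the past and of the vectors $\cS(\vy_t^k)$. Indeed, if the round continues, then $\vx_{t+1}^k=\vu_t+\cS(\vy_t^k)$ and we take $b_k=\mathbb{I}\{J_{t+1}=k\}$. If it ends, then all query points equal $\vu_{t+1}$, since $\cS(\mathbf{0})=\mathbf{0}$, and we take $b=a$. In other words, inspecting a random client in the middle of a round looks like an aggregation with one participant.

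\section{Convergence Analysis}

\textbf{Notations.} Write $F^*=\min F$, $F_k^*=\min F_k$ and $\Gamma=F^*-\sum_kp_kF_k^*$. The only property of $\Gamma$ that we use is $\Gamma\ge0$. Assumptions and theorems are numbered as in \citet{fedbat}.

\begin{asmp}\label{a:smooth}
For all $k,\vv,\vw$, we have $F_k(\vv)-F_k(\vw)-\langle\nabla F_k(\vw),\vv-\vw\rangle\le\frac L2\|\vv-\vw\|^2$.
\end{asmp}
\begin{asmp}\label{a:convex}
The same difference is at least $\frac\mu2\|\vv-\vw\|^2$, where $\mu>0$.
\end{asmp}
\begin{asmp}\label{a:variance}
Given the past and the query points, $\vg_t^k$ has mean $\nabla F_k(\vx_t^k)$. Moreover, $\E\|\vg_t^k-\nabla F_k(\vx_t^k)\|^2\le\sigma^2$.
\end{asmp}
\begin{asmp}\label{a:moment}
At every step of the run and for every client, $\E\|\vg_t^k\|^2\le G^2$.
\end{asmp}
\begin{asmp}\label{a:binary}
For every $\vx$, we have $\E\cS(\vx)=\vx$ and $\E\|\cS(\vx)-\vx\|^2\le q^2\|\vx\|^2$.
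\end{asmp}

These are the hypotheses in the form in which the original proof uses them. In particular, Assumptions~\ref{a:variance} and~\ref{a:moment} concern the gradients that the algorithm computes.

Assumption~\ref{a:binary} is printed there without the squares. For the operator they analyze, which rounds each coordinate of $\vx$ without bias to $\pm\|\vx\|_\infty$, this makes no difference. It satisfies $\E\|\cS(\vx)-\vx\|^2=d\|\vx\|_\infty^2-\|\vx\|^2\le(d-1)\|\vx\|^2$, and at a standard basis vector its error always has norm $\sqrt{d-1}$. So either form holds exactly when $q\ge\sqrt{d-1}$. For layer-wise binarization, replace $d$ by the size of the largest layer.

The first two theorems are proved together in Appendix~\ref{app:main}.

\begin{thm}\label{thm:full}
Suppose that Assumptions \ref{a:smooth}--\ref{a:binary} hold, and put $\kappa=L/\mu$, $\gamma=\max\{8\kappa,\tau\}-1$ and $\eta_t=\frac{2}{\mu(\gamma+t)}$. Under full participation, for every $T\ge1$,
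\begin{equation}\label{eq:main}
\E F(\vw_T)-F^*\le\frac{\kappa}{\gamma+T}\left(\frac{2B}{\mu}+\frac{\mu(\gamma+1)}{2}\,\E\|\vw_1-\vw^*\|^2\right),
\end{equation}
where $B=\sum_kp_k^2\sigma^2+6L\Gamma+8(1+q^2)(\tau-1)^2G^2+4\sum_kp_k^2q^2\tau^2G^2$.
\end{thm}

\begin{thm}\label{thm:part}
With the same assumptions and learning rates, Eq.~\eqref{eq:main} holds under partial participation with
\[
B=\frac{\sigma^2}{N}+6L\Gamma+8(1+q^2)(\tau-1)^2G^2+4\,\frac{q^2(N-1)+N-K}{K(N-1)}\,\tau^2G^2 .
\]
\end{thm}

\begin{rmk}\label{rmk:more}
The proof shows that Eq.~\eqref{eq:main} also holds with $B=2(1+q^2)\tau^2G^2$. For $\tau\ge2$, this is at most the third term of either constant above. This version does not use $\sigma$, and it allows any independently drawn probability vector $a$ with mean $p$.
\end{rmk}

\begin{rmk}
The right side of Eq.~\eqref{eq:main} in fact bounds $\frac L2\sum_kp_k\E\|\vx_T^k-\vw^*\|^2$, so it controls the binarized local models as well as $\vw_T$. When $q=0$, the algorithm is FedAvg.
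\end{rmk}

For completeness, Appendix~\ref{app:nonconvex} proves the non-convex guarantee. As in its original proof, $L$-smoothness here means that the gradients are $L$-Lipschitz.

\begin{thm}\label{thm:nonconvex}
Suppose that every $\nabla F_k$ is $L$-Lipschitz and that Assumptions \ref{a:variance}--\ref{a:binary} hold. Under partial participation, with a fixed $\vw_0$ and the constant learning rate $\eta=1/(L\sqrt T)$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\vw_t)\|^2\le\frac{2L(F(\vw_0)-F^*+\Gamma)}{\sqrt T}+\frac P{\sqrt T}+\frac QT,
\]
where $P=\frac{\sigma^2}N+4\frac{q^2(N-1)+N-K}{K(N-1)}\tau^2G^2$ and $Q=4(1+q^2)(\tau-1)^2G^2$.
\end{thm}

\section{Related Work}\label{sec:related}

\subsection{Analyses of the Averaged Model}

The proof of \citet{fedbat} descends from \citet{stich} and \citet{li2020}. The same bound is stated for a masking operator by \citet{fedmrn}, and the same scheme of lemmas remains in use \citep{fedzmg}. We keep two elementary pieces of it: the bound on an accumulated update, Eq.~\eqref{eq:moments}, and the final induction. Lemma~\ref{lem:noise} condenses its variance computations, which include the classical variance of a sample drawn without replacement. Theorems~\ref{thm:full} and~\ref{thm:part} need that lemma only when $\tau=1$.

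\citet{qu} refine the one-step estimate for FedAvg and obtain a linear speedup without $\Gamma$, using different learning rates. Another route combines a descent inequality with the Polyak--\L{}ojasiewicz condition; see \citet{haddadpour} for local methods and \citet{ajalloeian} for biased SGD in general. Both routes must control the error made by evaluating gradients away from the averaged model, in addition to the noise. Our recursion has no such error term.

\subsection{Contraction Arguments}

The contraction property of gradient steps is classical, and our proof of it is the usual argument for smooth convex functions \citep[Theorem~2.1.5]{nesterov}. \citet{malinovsky} view deterministic local gradient descent as an average of iterated contractions. The map of a whole round generally has a fixed point other than $\vw^*$, and they bound the distance between the two. \citet{wang} extend this view to stochastic gradients, with separate terms for the drift at the optimum and for the bias of the local iterates.

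The argument closest to ours is that of \citet{chraibi}. They combine a contraction with the bias--variance identity for compressed fixed-point iterations that communicate at every step. A common notation for local and communication steps is also familiar from the mixing matrices of \citet{koloskova}. What we add is the random query point, which makes the contraction and bias--variance argument apply directly to local steps with binarized forward passes. We are not aware of an earlier proof that does this.

\section{Conclusion}

The strongly convex guarantee for FedBAT follows from two facts about a random query point: its conditional mean contracts, and its variance is $\mathcal{O}(\eta_t^2)$.

The method has limits. It counts client drift as variance, so it does not give the linear speedup of \citet{qu}, which Theorems~\ref{thm:full} and~\ref{thm:part} do not assert either. The contraction also requires strong convexity. Our proof of Theorem~\ref{thm:nonconvex} is therefore the standard descent argument \citep{yu,fedbat}, and we claim no new idea for it.

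\section*{Impact Statement}
This work concerns the proof of an existing guarantee and does not alter the algorithm or its use.

\appendix

\section{Proof of Theorems \ref{thm:full} and \ref{thm:part}}\label{app:main}

\subsection{Additional Notation}

Let $\E_t$ be the expectation given everything drawn before step $t$. It fixes $\vu_t$ and the $\vm_t^k$, but averages over $J_t$ and the binarizations in $\vx_t^k$. Thus $\E_t\vx_t^k=\vu_t+\vm_t^k$ and $\E_t\vX_t=\vw_t$. We may assume $\E\|\vw_1-\vw^*\|^2<\infty$. Put
\[
\Phi_t=\E\|\vX_t-\vw^*\|^2,\qquad V_t=\E\|\vX_{t+1}-\E_t\vX_{t+1}\|^2 .
\]
In both theorems, $B=P+6L\Gamma+8(1+q^2)(\tau-1)^2G^2$, where
\[
P=\sigma^2\sum_kp_k^2+4\Big(\rho+q^2\sum_k\E a_k^2\Big)\tau^2G^2 .
\]
Here $\rho=0$ under full participation. Under partial participation, $\rho=\frac{N-K}{K(N-1)}$ and $\sum_ka_k^2=1/K$, so $P$ is the constant of Theorem~\ref{thm:nonconvex}.

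Since $\gamma+1\ge8\kappa$, we have $\eta_t<1/L$. Since $\gamma+1\ge\tau$, any step $r\le t$ in the round of $t$ has $\eta_r/\eta_t=1+\frac{t-r}{\gamma+r}\le2$. Now $\vy_t^k$ is the sum of the at most $\tau$ vectors $-\eta_r\vg_r^k$ for these steps. The triangle inequality in $L^2$ and then Assumption~\ref{a:binary} give
\begin{equation}\label{eq:moments}
\E\|\vy_t^k\|^2\le4\eta_t^2\tau^2G^2,\qquad
\E\|\cS(\vy_t^k)\|^2\le4(1+q^2)\eta_t^2\tau^2G^2 .
\end{equation}

\subsection{Key Lemmas}

\begin{lem}[The mean contracts]\label{lem:mean}
$\|\E_t\vX_{t+1}-\vw^*\|^2\le(1-\mu\eta_t)^2\,\E_t\|\vX_t-\vw^*\|^2$.
\end{lem}

\begin{lem}[The variance is small]\label{lem:var}
$V_t\le4(1+q^2)\eta_t^2\tau^2G^2$.
\end{lem}

These two lemmas suffice when $\tau\ge2$. When $\tau=1$, the term of $B$ containing $(\tau-1)^2$ vanishes, and we use the standard mini-batch variance instead. We state it for all $\tau$ so that Appendix~\ref{app:nonconvex} can reuse it.

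\begin{lem}[Mini-batch variance]\label{lem:noise}
Let $\bar\vg_t=\sum_kp_k\nabla F_k(\vx_t^k)$ and $\vz_t=\vw_{t+1}-\vw_t+\eta_t\bar\vg_t$. Then $\vz_t$ has mean zero given the past and the points $\vx_t^k$, and $\E\|\vz_t\|^2\le\eta_t^2P$.
\end{lem}

\subsection{Completing the Proof of Theorems \ref{thm:full} and \ref{thm:part}}

First, $V_t\le2\eta_t^2B$. If $\tau\ge2$, this follows from Lemma~\ref{lem:var} and $\tau\le2(\tau-1)$. If $\tau=1$, then $\vx_t^k=\vw_t$ for all $t$ and $k$. Hence $\vX_{t+1}-\E_t\vX_{t+1}=\vz_t$, and Lemma~\ref{lem:noise} applies.

The bias--variance identity and Lemma~\ref{lem:mean} now give
\[
\Phi_{t+1}=\E\|\E_t\vX_{t+1}-\vw^*\|^2+V_t\le(1-\mu\eta_t)^2\Phi_t+2\eta_t^2B .
\]
Let $M=4B/\mu^2+(\gamma+1)\Phi_1$. We claim that $\Phi_t\le M/(\gamma+t)$, which is clear for $t=1$. Suppose it holds for $t$, and put $s=\gamma+t\ge8$. Then $(1-\mu\eta_t)^2=(1-2/s)^2\le1-3/s$ and $\eta_t^2B\le M/s^2$, so
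\[
\Phi_{t+1}\le\Big(1-\frac3s\Big)\frac Ms+\frac{2M}{s^2}=\frac{(s-1)M}{s^2}\le\frac M{s+1}.
\]
Finally, Assumption~\ref{a:smooth} at $\vw^*$ and Jensen's inequality for $\vw_T=\E_T\vX_T$ yield
\[
\E F(\vw_T)-F^*\le\frac L2\,\E\|\vw_T-\vw^*\|^2\le\frac L2\,\Phi_T\le\frac{LM}{2(\gamma+T)} .
\]
Since $\vX_1=\vw_1$, this is Eq.~\eqref{eq:main}. The constant $B$ entered only through $V_t\le2\eta_t^2B$, so Lemma~\ref{lem:var} also gives Remark~\ref{rmk:more}. \qed

\subsection{Deferred Proofs of Key Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
By Eq.~\eqref{eq:key} and the unbiasedness of $b$, $\cS$ and $\vg_t^k$,
\[
\E_t\vX_{t+1}=\sum_kp_k\big(\vu_t+\vm_t^k-\eta_t\E_t\nabla F_k(\vx_t^k)\big)=\sum_kp_k\,\E_t\cT_k(\vx_t^k).
\]
Subtract Eq.~\eqref{eq:fixed} and apply Jensen's inequality. As each $\cT_k$ is Lipschitz with constant $\ell=1-\mu\eta_t>0$,
\[
\|\E_t\vX_{t+1}-\vw^*\|^2\le\sum_kp_k\,\E_t\|\cT_k(\vx_t^k)-\cT_k(\vw^*)\|^2\le\ell^2\,\E_t\|\vX_t-\vw^*\|^2 .
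\]

To verify the classical Lipschitz bound, note that $\cT_k$ is the gradient of $\phi=\frac12\|\cdot\|^2-\eta_tF_k$. Let $D(\vv,\vw)=\phi(\vv)-\phi(\vw)-\langle\cT_k(\vw),\vv-\vw\rangle$. Assumptions~\ref{a:smooth} and~\ref{a:convex} and $\eta_t<1/L$ give $0\le D(\vv,\vw)\le\frac\ell2\|\vv-\vw\|^2$. With $\vh=\cT_k(\vv)-\cT_k(\vw)$ and $\vr=\vv-\vh/\ell$,
\[
0\le D(\vr,\vw)=D(\vv,\vw)+D(\vr,\vv)-\frac{\|\vh\|^2}{\ell}\le\frac\ell2\|\vv-\vw\|^2-\frac{\|\vh\|^2}{2\ell}.
\]
Thus $\|\vh\|\le\ell\|\vv-\vw\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
A conditional mean minimizes the mean squared error, and $\vu_t$ is known before step $t$. So Eq.~\eqref{eq:key}, convexity of $\|\cdot\|^2$ and Eq.~\eqref{eq:moments} give
\[
V_t\le\E\|\vX_{t+1}-\vu_t\|^2\le\sum_kp_k\,\E\|\cS(\vy_t^k)\|^2\le4(1+q^2)\eta_t^2\tau^2G^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
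If the round ends at step $t$, then
\[
\vz_t=\eta_t\sum_kp_k\big(\nabla F_k(\vx_t^k)-\vg_t^k\big)+\sum_k(a_k-p_k)\vy_t^k+\sum_ka_k\big(\cS(\vy_t^k)-\vy_t^k\big).
\]
Otherwise only the first sum is present. Given the past and the query points, reveal the data samples, then $a$, and then the binarized uploads. Each stage determines one sum, which has mean zero given the earlier stages. Hence $\vz_t$ is centered and the three second moments add.

Within the first and third sums, the terms are conditionally independent and centered. These sums therefore contribute at most $\eta_t^2\sigma^2\sum_kp_k^2$ and $q^2\sum_k\E a_k^2\,\E\|\vy_t^k\|^2$. The second sum vanishes under full participation. Under partial participation, $\operatorname{Var}a_k=\frac{N-K}{KN^2}$, so symmetry and $\sum_ka_k=1$ give $\operatorname{Cov}(a_j,a_k)=\frac\rho N\big(\mathbb{I}\{j=k\}-\frac1N\big)$. The second sum then contributes
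\[
\frac\rho N\,\E\Big[\sum_k\|\vy_t^k\|^2-\frac1N\Big\|\sum_k\vy_t^k\Big\|^2\Big]\le\rho\max_k\E\|\vy_t^k\|^2 .
\]
Add the three bounds and use Eq.~\eqref{eq:moments}.
\end{proof}

\section{Proof of Theorem \ref{thm:nonconvex}}\label{app:nonconvex}

\subsection{Key Lemma}

Eq.~\eqref{eq:moments} and Lemma~\ref{lem:noise} use only Assumptions \ref{a:variance}--\ref{a:binary} and $\eta_r\le2\eta_t$ within a round. They therefore hold under the hypotheses of Theorem~\ref{thm:nonconvex}, which we now assume.

\begin{lem}[One-step descent]\label{lem:descent}
$\E F(\vw_{t+1})\le\E F(\vw_t)-\frac\eta2\E\|\nabla F(\vw_t)\|^2+\frac{L\eta^2}2P+\frac{L^2\eta^3}8Q$.
\end{lem}

\subsection{Completing the Proof of Theorem \ref{thm:nonconvex}}

Sum Lemma~\ref{lem:descent} over $0\le t<T$, use $F(\vw_T)\ge F^*$, and divide by $\eta T/2$. With $\eta=1/(L\sqrt T)$, we obtain
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\vw_t)\|^2\le\frac{2L(F(\vw_0)-F^*)+P}{\sqrt T}+\frac Q{4T}.
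\]
The theorem follows because $\Gamma$ and $Q$ are nonnegative. \qed

\subsection{Deferred Proof of the Key Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Apply smoothness to $\vw_{t+1}=\vw_t-\eta\bar\vg_t+\vz_t$. By Lemma~\ref{lem:noise} and $L\eta\le1$,
\begin{align*}
\E F(\vw_{t+1})-\E F(\vw_t)
&\le-\eta\,\E\langle\nabla F(\vw_t),\bar\vg_t\rangle+\frac\eta2\,\E\|\bar\vg_t\|^2+\frac{L\eta^2}2P\\
&=-\frac\eta2\,\E\|\nabla F(\vw_t)\|^2+\frac\eta2\,\E\|\bar\vg_t-\nabla F(\vw_t)\|^2+\frac{L\eta^2}2P .
\end{align*}
Each $\vm_t^k$ is a sum of at most $\tau-1$ vectors $-\eta\vg_r^k$, so $\E\|\cS(\vm_t^k)\|^2\le(1+q^2)\eta^2(\tau-1)^2G^2=\eta^2Q/4$. Jensen's inequality, the Lipschitz property of the gradients and $\vw_t=\E_t\vX_t$ then give
\[
\E\|\bar\vg_t-\nabla F(\vw_t)\|^2\le L^2\,\E\|\vX_t-\vw_t\|^2\le L^2\,\E\|\vX_t-\vu_t\|^2\le\frac{L^2\eta^2Q}4 .
\]
Substituting this above proves the lemma.
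\end{proof}

\end{document}
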